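# Testing for Time-Varying Cointegration without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

After an intervention, a cointegrating relation may have moved or it may have broken down. Existing tests separate these cases by assuming that the coefficients change slowly, have few breaks, or follow a parametric law. This paper shows that no such assumption is needed. We consider a regression on $d$ observed driftless martingale trends with errors of bounded variance. Under the alternative, the error also contains a random walk with innovation standard deviation $\tau\le1$. The coefficient path is restricted only in size and by the requirement that each value is determined $m$ periods in advance. For deterministic paths, $m$ is the sample size. We prove that every fixed $\tau>0$ can be detected consistently if and only if $m\to\infty$. The minimax detection rate is $(\log m)^{-3/2}$ for uniformly bounded paths and $(\log m)^{-1}$ for paths bounded in mean square. Explicit multiscale tests with closed-form critical values attain both rates. We also obtain a consistent test for a loss of cointegrating relations in a vector error-correction model whose cointegrating vectors and adjustment speeds may jump at every date. That application assumes bounded deterministic coefficients, constant short-run dynamics, no linear trend, uniform stability, and no new adjustment directions.

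## 1 Introduction

In the models of Engle and Granger (1987) and Johansen (1991), integrated series are tied together by a constant long-run relation. When that relation stops fitting after a major event, there are two explanations. The series may still share the same trends, with different coefficients. Alternatively, a new stochastic trend may have appeared, so that there is no equilibrium to return to.

Methods for the second explanation restrict the first. Gregory and Hansen (1996) allow one shift in the relation. Andrews and Kim (2006) test for a breakdown over a short period, and Kvist and Vera-Valdés (2026) search for windows in which a relation holds. Park and Hahn (1999) and Kapetanios, Millard, Petrova and Price (2020) test for cointegration when the coefficients drift slowly. Eroğlu, Miller and Yiğit (2022) do so in a state-space model. Gao, Peng and Yan (2023) select the rank of a time-varying vector error-correction model (VECM) whose cointegrating vectors are constant.

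Methods for the first explanation usually assume the second away. Examples are Bierens and Martins (2010), Phillips, Li and Gao (2017), and Li, Phillips and Gao (2020). Our starting point is Liao and Wang (2026). They estimate the rank before a known intervention, keep it fixed afterwards, and read a rejection of the earlier coefficients as a movement of the equilibrium. That reading requires cointegration to have survived. Their second test treats the smoothness of the path as doubtful, so a check on survival should not rely on smoothness.

It is not obvious that such a check exists. A freely varying coefficient fits any pair of series exactly, and Granger (2008) discusses how general time-varying linear models are. This paper determines when the hypothesis of time-varying cointegration can be tested, and how large a breakdown must be to be seen. Throughout, the regressors are driftless martingale trends, the errors have bounded variance, and the coefficients are bounded either uniformly or in mean square.

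There are three contributions. First, what makes the hypothesis testable is the time the coefficients take to react to shocks. If the coefficient at date $t$ is determined by date $t-m$, then breakdowns of every fixed size can be detected consistently exactly when $m\to\infty$. The path may jump at every date, may be random, and may respond to past data. The errors may be endogenous and dependent in any way.

Second, we find the minimax detection rate for the size of the new trend. It is $(\log m)^{-3/2}$ for bounded paths and $(\log m)^{-1}$ for paths bounded in mean square. In particular, it is $(\log N)^{-3/2}$ for bounded deterministic paths and sample size $N$. We know of no earlier consistent test for these null hypotheses.

Third, we test the maintained rank assumption of Liao and Wang (2026) with no continuity condition on the cointegrating vectors or adjustment speeds. This requires, among the other conditions in Section 5, that adjustment remains in the pre-intervention directions.

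Section 2 gives the model, the statistic and the assumptions. Section 3 derives an expansion of the statistic. Section 4 presents the test and the main result, Theorem 5. Section 5 treats the VECM, and Section 6 concludes.

## 2 Non-smooth changing cointegrating model

Shin (1994) tests the null of cointegration against the alternative that the regression error contains a random walk. Park and Hahn (1999) extend the null to smooth coefficient paths. Both procedures fit the relation and then look for a trend that the fit has left unexplained.

Eroğlu, Miller and Yiğit (2022) show that a flexible fit can transfer an integrated error into the estimated coefficients. The underlying identity is
$$
\theta_t'x_t+\tau v_t=\Big(\theta_t+\frac{\tau v_t\,x_t}{|x_t|^2}\Big)'x_t. \tag{1}
$$
Suppose that $x_t$ and $v_t$ are random walks and that $x_t$ stays away from zero. Then the term added to $\theta_t$ is stochastically bounded and about as regular as a Brownian path. Once paths that rough are admitted, a small residual says nothing about cointegration.

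The spurious coefficient in (1) does have one distinguishing feature: it responds immediately to shocks to $x_t$. Our test uses this feature and never estimates the path.

### 2.1 Model setup and identification

Dates are counted from the intervention, so the post-intervention sample is $t=1,\dots,N$. We observe $x_t\in\mathbb R^d$ for $0\le t\le N$ and $y_t\in\mathbb R$ for $1\le t\le N$, where
$$
y_t=\theta_t'\xi_t+\tau v_t+u_t,\qquad x_t=\xi_t+\rho_t. \tag{2}
$$
Here $\xi_t$ contains the existing trends, $v_t$ is an unobserved new trend, and $u_t$ is the equilibrium error, including any fixed intercept. The term $\rho_t$ is a transitory component of the regressors. The hypotheses are
$$
H_0:\ \tau=0\qquad\text{against}\qquad H_1:\ \tau\in[\tau_N,1].
$$
The path $(\theta_t)$ is unknown under both.

Information is described by a filtration $(\mathcal F_t)$, with $\mathcal F_t=\mathcal F_0$ for $t<0$. The path has *reaction lag* $m=m_N\in\{1,\dots,N\}$ if $\theta_t$ is $\mathcal F_{t-m}$-measurable. Deterministic paths have $m=N$. So do random paths that are independent of the shocks, because they can be included in $\mathcal F_0$.

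We write $|\cdot|$ for the Euclidean or Frobenius norm, or the size of a set, and $\|\cdot\|_s$ for the $L^s$ norm.

### 2.2 Multiscale comparison of levels and increments

Choose integers $J,\ell\ge1$ and a number $\lambda\ge1$. Put
$$
M=4^J,\quad q=\ell^2,\quad h=q/N,\quad H=\lambda M,\quad B=\lfloor N/(qM)\rfloor-1 .
$$
Block $b=1,\dots,B$ starts at $t_b=bqM$ and has grid dates $t_{bi}=t_b+iq$, $0\le i\le M$. For $1\le i\le M$ define
$$
Y_{bi}=N^{-1/2}y_{t_{bi}},\qquad Z_{bi}=N^{-1/2}(x_{t_{bi}}-x_{t_{b,i-1}}).
$$
The variance of the trend increments is estimated just before each block by
$$
\widehat\Sigma_b=\frac1q\sum_{j=1}^{\ell}(x_{t_b-(j-1)\ell}-x_{t_b-j\ell})(x_{t_b-(j-1)\ell}-x_{t_b-j\ell})'.
$$
Let $\widetilde\Sigma_b$ be this matrix with all eigenvalues below $1/H$ raised to $1/H$, and set $c_b=N^{-1/2}\widetilde\Sigma_b^{-1}x_{t_b}$.

Split $\{1,\dots,M\}$ repeatedly into quarters. Let $\mathcal T$ be the resulting intervals of lengths $4,4^2,\dots,4^J$. Each index lies in $J$ of them, so $\sum_{I\in\mathcal T}|I|=JM$. The quarters of $I$, from left to right, are $I_1,\dots,I_4$.

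A vector $z\in\mathbb R^M$ is summarised on an interval by its mean or by its soft maximum:
$$
F_I(z)=\frac1{|I|}\sum_{i\in I}z_i
\qquad\text{or}\qquad
F_I(z)=\frac1\lambda\log\Big(\frac1{|I|}\sum_{i\in I}e^{\lambda z_i}\Big).
$$
These give two versions of the statistic. In both, the derivatives $p^I_i(z)=\partial_iF_I(z)$ form a probability vector on $I$. Let $\delta_I(z)=F_{I_3}(z)-F_{I_1}(z)$ and define
$$
S_b=\frac1{\sqrt J}\sum_{I\in\mathcal T}\bigg\{\tanh\big(\lambda\delta_I(Y_b)\big)\,c_b'\Big(\sum_{j\in I_2}Z_{bj}-\sum_{j\in I_4}Z_{bj}\Big)-\frac{\lambda h|I|}4\operatorname{sech}^2\big(\lambda\delta_I(Y_b)\big)\sum_{i\in I_3}p_i^{I_3}(Y_b)Y_{bi}\bigg\}. \tag{3}
$$
The test is based on $S=\sum_bS_b$ and $V=\sum_bS_b^2$.

### 2.3 Remark on the construction

Suppose that shocks during $I_2$ raise all trends by one per cent and that shocks during $I_4$ reverse the rise. Under $H_0$, the equilibrium value of $y_t$ on $I_3$ also rises by one per cent, whatever the coefficients are, provided they have had no time to react. The first term in (3) measures the response to such shocks. The second is the response predicted from the level of $y_t$. A new trend changes the level without changing the response.

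Movements of $\theta_t$ add noise to the contrasts $\delta_I$. At a single scale this noise can hide a small discrepancy. However, the discrepancy is the same at all $J$ scales, while a path of limited size cannot move much at all of them. Lemma 1 shows that a typical contrast is at most of order $J^{-1/2}$ for means, and at most of order $J^{-1}$ for soft maxima of a bounded path. Averaging over scales gains another factor $J^{-1/2}$. This explains the two detection rates.

Several ingredients have earlier sources. Comparing levels with differences is the idea of Plosser, Schwert and White (1982), in the manner of Hausman (1978). The derivative term in (3) is modelled on Stein's (1981) identity. Pairing two Haar-type systems on the same intervals resembles the dyadic shift of Petermichl (2000).

### 2.4 Assumptions for identification and testing

Fix $d\ge1$, $L\ge d+2$, $\kappa\in(0,1/2]$ and $s\in\{2,\infty\}$.

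**Assumption 1 (Trends).** The process $(\xi_t,v_t)$ is an $\mathcal F_t$-martingale with $|(\xi_0,v_0)|\le L\sqrt N$. Its increments $(\eta_t,\nu_t)$ satisfy
$$
E\big[|(\eta_t,\nu_t)|^4\mid\mathcal F_{t-1}\big]\le L^4,\qquad E[\nu_t\eta_t'\mid\mathcal F_{t-1}]=0,\qquad E[\nu_t^2\mid\mathcal F_{t-1}]=1 .
$$
The matrices $\Sigma_t=E[\eta_t\eta_t'\mid\mathcal F_{t-1}]$ have eigenvalues at least $1/L$, and $\|\Sigma_t-\Sigma_{t'}\|_2\le L(|t-t'|/N)^\kappa$. When $\tau=0$, the process $v$ is omitted.

**Assumption 2 (Errors).** For all $t$, $\|u_t\|_2\le L$. If $m\ge N^{4/5}$, then $\rho_t$ is adapted and $\|\rho_t\|_4\le L$. If $m<N^{4/5}$, then $\rho_t=0$.

**Assumption 3 (Predetermined path).** For all $t$, $\theta_t$ is $\mathcal F_{t-m}$-measurable and $\|\theta_t\|_s\le L$.

**Assumption 4 (Tuning).** We have $qM\le m$, $H\to\infty$, and
$$
\epsilon_N:=H^3\big(q^{-1/4}+B^{-\kappa}+\iota\sqrt N/q\big)\to0,\qquad \iota=\mathbf 1\{m\ge N^{4/5}\}.
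$$

Let $\mathcal P_s(m,\tau)$ be the set of models (2) that satisfy Assumptions 1–3. These allow stochastic volatility in the trends. When $m\ge N^{4/5}$ they also allow serially correlated $\Delta x_t$, with $\rho_t$ as the Beveridge–Nelson remainder. If the increments have constant covariances, orthogonality of $v$ and $\xi$ is only a normalisation, because the correlated part of $v$ can be absorbed into $\theta_t'\xi_t$.

Whenever $m\to\infty$, Assumption 4 holds with
$$
\ell=\lfloor m^{3/8}\rfloor,\qquad J=\Big\lfloor\frac{\kappa}{16}\log_4m\Big\rfloor,\qquad 1\le\lambda\le J. \tag{4}
$$
Indeed, $H^3=O(m^{3\kappa/16}\log^3m)$, and the three terms that it multiplies are $O(m^{-3/16})$, $O(m^{-7\kappa/32})$ and $O(m^{-1/8})$.

## 3 Large sample theory for the statistic

All $O_p$ and $o_p$ statements hold along every sequence of models satisfying the assumptions. They are therefore uniform over the model classes.

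### 3.1 Movement of a path across scales

For $z\in\mathbb R^M$, let $\operatorname{osc}(z)=\max_i z_i-\min_i z_i$ and
$$
\phi(z)=\frac1{JM}\sum_{I\in\mathcal T}|I|\tanh^2\big(\lambda\delta_I(z)\big).
$$
This quantity will be the fraction of the signal lost to movements of the path.

**Lemma 1 (Multiscale bounds).** *For every $z\in\mathbb R^M$:*

1. *in the mean version, $\phi(z)\le 8\lambda^2|z|^2/(JM)$;*
2. *in the soft-maximum version, $\phi(z)\le16\lambda\operatorname{osc}(z)/J$;*
3. *in both versions, $\phi(z)\le\lambda^2\operatorname{osc}(z)^2$.*

The proof is in Appendix A.

### 3.2 Asymptotic expansion

For use in Section 5, the expansion is stated for a slightly larger model. The process $v_t$ may be a vector of fixed dimension, with $E[\nu_t\nu_t'\mid\mathcal F_{t-1}]$ equal to the identity. The term $\tau v_t$ is replaced by $\tau_t'v_t$, where $\tau_t$ is $\mathcal F_{t-m}$-measurable and $\|\tau_t\|_2\le L$. Define
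$$
f^0_{bi}=N^{-1/2}\theta_{t_{bi}}'\xi_{t_b},\qquad f^1_{bi}=N^{-1/2}\tau_{t_{bi}}'v_{t_b},\qquad f_b=f_b^0+f_b^1,
$$
$$
D=\frac hJ\sum_{b=1}^B\sum_{I\in\mathcal T}|I|\operatorname{sech}^2\big(\lambda\delta_I(f_b)\big)\sum_{i\in I_3}p_i^{I_3}(f_b)f^1_{bi}. \tag{5}
$$

**Theorem 1 (Expansion).** *Let Assumptions 1–4 hold with $s=2$. For either version of the statistic there are variables $A=O_p(1)$ and $0\le W=O_p(1)$ such that*
$$
S=A-\tfrac14\lambda\sqrt J\,D+o_p(1),\qquad V=W+o_p(1),
$$
*and*
$$
E\Big[(1+W)^{-1/2}\exp\Big\{\frac{A^2}{2(1+W)}\Big\}\Big]\le1. \tag{6}
$$

The proof is in Appendix A.

## 4 Testing algorithm and detection boundary

### 4.1 Test for post-intervention cointegration

The procedure has three steps. Choose $(J,\ell,\lambda)$ and a version of $F_I$. Compute (3) in each block and form $S$ and $V$. Reject $H_0$ at level $a\in(0,1)$ if
$$
S^2\ge(1+V)\log\frac{1+V}{a^2}. \tag{7}
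$$

We do not compare $S/\sqrt V$ with a normal quantile, because a path that responds to past data can adjust later variances to earlier outcomes. The boundary (7) allows for this. It comes from the method of mixtures (de la Peña, Klass and Lai, 2004).

**Theorem 2 (Size).** *Under Assumption 4, either version satisfies*
$$
\limsup_{N\to\infty}\ \sup_{P\in\mathcal P_2(m,0)}P\big(\text{(7) holds}\big)\le a .
$$

**Theorem 3 (Power).** *Let Assumptions 1–4 hold in model (2) with $\tau\in(0,1]$. Suppose that one of the following holds:*

1. *$s=2$, the mean version is used, and $\lambda=o(\sqrt J)$;*
2. *$s=\infty$, the soft-maximum version is used, and $\lambda=o(J)$;*
3. *$|\theta_t-\theta_{t'}|\le L(|t-t'|/N)^\gamma$ for some $\gamma\in(0,1]$, and $\lambda=o(B^\gamma)$.*

*If $\tau\lambda\sqrt J\to\infty$, then $P(|S|>z_N)\to1$ for every $z_N=o(\tau\lambda\sqrt J)$, and (7) holds with probability tending to one.*

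The proofs are in Appendix A.

Smoothness is thus unnecessary for size, although it improves power. For example, take $m=N$, $J=1$, $\ell=\lfloor N^{3/8}\rfloor$ and $\lambda=N^c$ with $0<c<\min(\gamma/4,\kappa/12)$. This test is valid on all of $\mathcal P_2(N,0)$. If the path happens to be $\gamma$-Hölder, it is consistent whenever $\tau N^c\to\infty$. We do not claim that this polynomial rate is optimal.

### 4.2 The minimax detection boundary

Following Ingster and Suslina (2003), define the smallest attainable sum of error probabilities,
$$
\mathcal R_{N,s}(m,\tau_N)=\inf_{\varphi}\Big\{\sup_{P\in\mathcal P_s(m,0)}E_P\varphi+\sup_{\tau\in[\tau_N,1]}\ \sup_{P\in\mathcal P_s(m,\tau)}E_P(1-\varphi)\Big\},
$$
where $\varphi$ ranges over all tests. Put
$$
\tau_2^*(m)=(\log 2m)^{-1},\qquad \tau^*_\infty(m)=(\log 2m)^{-3/2}.
$$
Let $\pi_d$ be the probability that a standard $d$-dimensional Brownian motion started at a unit vector hits the origin by time one. Then $\pi_1=P(|N(0,1)|\ge1)<0.32$, and $\pi_d=0$ for $d\ge2$.

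**Theorem 4 (Lower bound).** *For each $\epsilon\in(0,1)$ there are constants $C_\epsilon$ and $\pi_d(\epsilon)$, with $\pi_d(\epsilon)\to\pi_d$ as $\epsilon\to0$, such that*
$$
\mathcal R_{N,s}(m,\tau)\ge1-\pi_d(\epsilon)-C_\epsilon\,\tau/\tau_s^*(m)
$$
*for all $N$, all $m\le N$, both values of $s$, and $0<\tau\le\epsilon^2/2$. For $s=\infty$ and $m=N$, the bound also holds when only deterministic paths are admitted.*

**Theorem 5 (Main result).** *Let $s\in\{2,\infty\}$, $1\le m_N\le N$ and $\tau_N\in(0,1]$.*

1. *If $\tau_N/\tau_s^*(m_N)\to\infty$, then $\mathcal R_{N,s}(m_N,\tau_N)\to0$. Moreover, with suitable tuning, test (7) has asymptotic level at most $a$ and power tending uniformly to one.*
2. *If $\tau_N/\tau_s^*(m_N)\to0$, then $\liminf\mathcal R_{N,s}(m_N,\tau_N)\ge1-\pi_d$.*
3. *$\mathcal R_{N,s}(m_N,\tau)\to0$ for every fixed $\tau\in(0,1]$ if and only if $m_N\to\infty$.*

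*For $s=\infty$ and $m_N=N$, parts 1 and 2 also hold for the subclass of deterministic paths.*

The proofs are in Appendix A.

For $d\ge2$, part 2 says that below the boundary no test does asymptotically better, in the worst case, than one that ignores the data. The null model in the lower bound is a VECM with independent Gaussian shocks and a constant adjustment vector. The logarithmic rates are therefore caused by the freedom of the path. They would remain if the errors were restricted to that simple form.

## 5 Application to the error-correction model

Let $X_t\in\mathbb R^p$ have pre-intervention rank $r$, where $1\le r<p$, and adjustment matrix $\alpha_0$. Let $\alpha_{0\perp}$ be a basis of the orthogonal complement of $\operatorname{span}(\alpha_0)$. After the intervention, suppose as in Liao and Wang (2026) that
$$
\Delta X_t=\alpha_t\beta_t'X_{t-k}+\sum_{i=1}^{k-1}\Gamma_i\Delta X_{t-i}+\mu+\varepsilon_t. \tag{8}
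$$
Write $\mathbf X_t=(X_t',\dots,X_{t-k+1}')'$ and let $\Phi_t$ be the companion matrix. Define the matrix $\mathcal G$ by $\mathcal G\mathbf X_t=X_t-\sum_i\Gamma_iX_{t-i}$.

**Assumption 5 (VECM).** The following hold, with bounds that do not depend on $N$.

1. The $\varepsilon_t$ are martingale differences with conditional covariance $\Omega>0$ and bounded conditional fourth moments.
2. The matrices $\alpha_t\beta_t'$ are deterministic and bounded. Their columns and $\mu$ lie in a fixed subspace $\mathcal A\subseteq\operatorname{span}(\alpha_0)$.
3. For some $\varrho<1$, $|\Phi_t\cdots\Phi_{j+1}z|\le C\varrho^{t-j}|z|$ for all $t\ge j$ and all $z$ in $\mathcal N=\{z:\mathcal Gz\in\mathcal A\}$.
4. The state $\mathbf X_0$ is $\mathcal F_0$-measurable and $O_p(\sqrt N)$. There are $\mathcal F_0$-measurable estimates $\widehat\alpha_{0\perp}$ and $\widehat{\mathcal G}$ with errors $O_p(N^{-1/2})$.

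With constant coefficients and $\mathcal A=\operatorname{span}(\alpha)$, part 3 is the usual $I(1)$ condition. Part 4 is supplied by Johansen's estimator on a stable pre-intervention sample of length proportional to $N$ with the same $\Gamma_i$.

The proof below shows that (8) has $p-\dim\mathcal A$ stochastic trends. All $r$ relations therefore survive exactly when $\dim\mathcal A=r$. Some restriction on the adjustment directions is needed for the rank to count trends. For instance, if $p=2$, $k=1$, and $\alpha_t\beta_t'$ alternates between $-\operatorname{diag}(1,0)$ and $-\operatorname{diag}(0,1)$, then the rank is always one but there is no stochastic trend.

Set $x_t=\widehat\alpha_{0\perp}'\widehat{\mathcal G}\mathbf X_t$. Take each of the $p$ coordinates of $\widehat{\mathcal G}\mathbf X_t$ in turn as $y_t$. Apply the mean version of (7) at level $a/p$, using (4) with $m=N$, $\kappa=1/2$ and $\lambda=1$. Reject if any coordinate rejects.

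**Theorem 6 (Loss of cointegrating relations).** *Under Assumption 5, this test has asymptotic level at most $a$ if $\dim\mathcal A=r$. It rejects with probability tending to one if $\dim\mathcal A<r$.*

The proof is in Appendix A.

## 6 Conclusion

In model (2), a moving equilibrium can be distinguished from a broken one without any continuity of its path. Given a bound on the size of the coefficients, what is needed is that their reaction lag diverges. The price of dropping smoothness is a logarithmic detection rate, with exponent $3/2$ for bounded paths and $1$ for paths bounded in mean square. Any faster rate must come from additional restrictions on the model.

The size and power results are asymptotic. The tuning (4) was chosen to keep the proofs short, and finite-sample performance has not been studied. Deterministic trends and freely rotating adjustment directions are not covered.

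## Appendix A

### Proof of Lemma 1

Two distinct intervals of $\mathcal T$ are either disjoint, or one lies inside a quarter of the other. Hence the vectors $\mathbf 1_{I_3}-\mathbf 1_{I_1}$, $I\in\mathcal T$, are orthogonal, with squared norms $|I|/2$. The same holds for the vectors $\omega_I=\mathbf 1_{I_2}-\mathbf 1_{I_4}$.

*Part 1.* The inner product of $z$ with $\mathbf 1_{I_3}-\mathbf 1_{I_1}$ is $|I|\delta_I/4$. Bessel's inequality gives $\sum_I|I|\delta_I^2\le8|z|^2$. Now use $|\tanh x|\le|x|$.

*Part 2.* We have $e^{\lambda F_I}=\frac14\sum_{j=1}^4e^{\lambda F_{I_j}}$. Group $I_1$ with $I_3$ and $I_2$ with $I_4$. The arithmetic–geometric mean inequality gives
$$
e^{\lambda F_I}\ge\Big\{e^{\lambda(F_{I_1}+F_{I_3})/2}\cosh(\lambda\delta_I/2)\;e^{\lambda(F_{I_2}+F_{I_4})/2}\Big\}^{1/2}.
$$
Taking logarithms,
$$
|I|F_I-\sum_{j=1}^4|I_j|F_{I_j}\ge\frac{|I|}{2\lambda}\log\cosh(\lambda\delta_I/2).
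$$
Summed over $\mathcal T$, the left side telescopes to $MF_{\{1,\dots,M\}}-\sum_iz_i$, which is at most $M\operatorname{osc}(z)$. The claim follows because
$$
\tanh^2x\le4\tanh^2(x/2)\le-4\log\{1-\tanh^2(x/2)\}=8\log\cosh(x/2).
$$

*Part 3.* Each $F_I$ lies between $\min_i z_i$ and $\max_i z_i$, so $|\delta_I|\le\operatorname{osc}(z)$. ∎

### Proof of Theorem 1

Write $E_b=E[\,\cdot\mid\mathcal F_{t_b}]$ and $e_N=q^{-1/4}+B^{-\kappa}$. We repeatedly use $Mh\le1/B$ and $N^{-1/2}\le B^{-1/2}\le e_N$. We also use the following consequence of the Doob and Burkholder inequalities (Hall and Heyde, 1980, Chapter 2), and its conditional form. For martingale differences $g_j$,
$$
\Big\|\max_n\Big|\sum_{j\le n}g_j\Big|\Big\|_4^2\le C\sum_j\|g_j\|_4^2. \tag{A.1}
$$

*Step 1: the form of the statistic.* For $1\le j\le M$ define
$$
\Psi_j(z)=J^{-1/2}\sum_{I\in\mathcal T}\omega_I(j)\tanh(\lambda\delta_I(z)),\qquad
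\mathcal K(z;\tilde z)=h\sum_{j=1}^M\sum_{i\ge j}\partial_i\Psi_j(z)\,\tilde z_i .
$$
The function $\delta_I$ depends only on coordinates in $I_1\cup I_3$. The sum $\sum_{j\le i}\omega_I(j)$ equals $0$ for $i\in I_1$ and $|I|/4$ for $i\in I_3$. Therefore
$$
\mathcal K(z;\tilde z)=\frac{\lambda h}{4\sqrt J}\sum_I|I|\operatorname{sech}^2(\lambda\delta_I(z))\sum_{i\in I_3}p^{I_3}_i(z)\tilde z_i .
$$
Comparing with (3) and (5),
$$
S_b=\sum_j\Psi_j(Y_b)\,c_b'Z_{bj}-\mathcal K(Y_b;Y_b),\qquad \sum_b\mathcal K(f_b;f_b^1)=\tfrac14\lambda\sqrt J\,D. \tag{A.2}
$$
The Hessian of $F_I$ is either zero or $\lambda\{\operatorname{diag}(p^I)-p^Ip^{I\prime}\}$. Together with the orthogonality of the $\omega_I$, this gives, for all $z$,
$$
|\Psi_j|\le\sqrt J,\quad \sum_i|\partial_i\Psi_j|\le2\lambda\sqrt J\le 2H,\quad \sum_{i,i'}|\partial_i\partial_{i'}\Psi_j|\le8\lambda^2\sqrt J,\quad \sum_j\Psi_j^2\le M/2. \tag{A.3}
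$$

*Step 2: the variance estimate.* Let $t_b<t\le t_{b+1}$. Let $g_j$ be the increment of $\xi$ over the $j$th stretch of $\ell$ dates in $\widehat\Sigma_b$, and let $s_j$ be the starting date of that stretch. By (A.1), $\|g_j\|_4\le C\sqrt\ell$. We make three replacements in $\widehat\Sigma_b$ and measure each in $L^2$.

- Replacing $x$ by $\xi$ costs at most $C\ell^{-1/2}$, since $\|\rho_t\|_4\le L$.
- Replacing $g_jg_j'$ by $E[g_jg_j'\mid\mathcal F_{s_j}]$ costs at most $C\ell^{-1/2}$, since the $\ell$ differences are orthogonal and each has norm at most $C\ell$.
- That conditional expectation equals $\sum_{i=1}^{\ell}E[\Sigma_{s_j+i}\mid\mathcal F_{s_j}]$, and $\Sigma_{s_j+1}$ is $\mathcal F_{s_j}$-measurable. Replacing it by $\ell\Sigma_{s_j+1}$, and then by $\ell\Sigma_t$, costs at most $CB^{-\kappa}$.

Raising the eigenvalues is the Frobenius projection onto a convex set, and this set contains $\Sigma_t$ once $H\ge L$. Hence $\|\widetilde\Sigma_b-\Sigma_t\|_2\le Ce_N$.

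Fix $K\ge1$. Let $\chi_b$ be the $\mathcal F_{t_b}$-measurable indicator of the event $|x_{t_b}|+|(\xi_{t_b},v_{t_b})|\le K\sqrt N$. Doob's inequality and $E\max_b|\rho_{t_b}|^2\le BL^2$ give $P(\text{some }\chi_b=0)\le C/K^2$, with $C$ independent of $K$. It therefore suffices to prove each order statement with the factors $\chi_b$ inserted. From now on constants may depend on $K$.

We have $\chi_b|c_b|\le KH$ and
$$
\Sigma_tc_b-N^{-1/2}\xi_{t_b}=(\Sigma_t-\widetilde\Sigma_b)c_b+N^{-1/2}\rho_{t_b}.
$$
Since also $|c_b|\le L|\Sigma_tc_b|$ and $He_N\to0$,
$$
\big\|\chi_b(\Sigma_tc_b-N^{-1/2}\xi_{t_b})\big\|_2\le CHe_N,\qquad \|\chi_bc_b\|_2\le C. \tag{A.4}
$$

*Step 3: expansion within a block.* Drop the index $b$ from $Y,Z,f,c$, and write $\theta_i,\tau_i$ for the coefficients at date $t_{bi}$. Since $qM\le m$, these coefficients are $\mathcal F_{t_b}$-measurable, and so are $f$ and $c$. This is the only place where the reaction lag is used. Define
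$$
\zeta_j=N^{-1/2}(\xi_{t_{bj}}-\xi_{t_{b,j-1}}),\qquad
w_i=N^{-1/2}\{\theta_i'(\xi_{t_{bi}}-\xi_{t_b})+\tau_i'(v_{t_{bi}}-v_{t_b})\},
$$
$$
\vartheta=1+\max_i|(\theta_i,\tau_i)|,\qquad
\bar w=N^{-1/2}\max_i|(\xi,v)_{t_{bi}}-(\xi,v)_{t_b}|,\qquad
\bar u=N^{-1/2}\max_i|u_{t_{bi}}|.
$$
Then $|w_i|\le\vartheta\bar w$, $|Y_i-f_i-w_i|\le\bar u$ and $\chi_b|f_i|\le K\vartheta$. By the assumptions and (A.1),
$$
E\vartheta^2\le CM,\quad E\bar u^2\le CMh/q,\quad E_b|\zeta_j|^4\le Ch^2,\quad E_b\bar w^4\le C(Mh)^2. \tag{A.5}
$$

Put $A_b=\sum_j\Psi_j(f)c'\zeta_j$ and $Q_b=\sum_{i,j}\partial_i\Psi_j(f)w_i\,c'\zeta_j$. By (A.2),
$$
S_b=A_b+(Q_b-E_bQ_b)-\mathcal K(f;f^1)+R_1+\dots+R_5, \tag{A.6}
$$
where
$$
\begin{aligned}
R_1&=\textstyle\sum_j\Psi_j(Y)\,c'(Z_j-\zeta_j),\\
R_2&=\textstyle\sum_j\{\Psi_j(Y)-\Psi_j(f+w)\}\,c'\zeta_j,\\
R_3&=\textstyle\sum_j\{\Psi_j(f+w)-\Psi_j(f)-\nabla\Psi_j(f)'w\}\,c'\zeta_j,\\
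R_4&=E_bQ_b-\mathcal K(f;f^0),\\
R_5&=\mathcal K(f;f)-\mathcal K(Y;Y).
\end{aligned}
$$

The cancellation that removes the unknown path occurs in $R_4$. The martingale property and the orthogonality of $\nu_t$ and $\eta_t$ give
$$
E_b[w_i\,c'\zeta_j]=\mathbf 1\{i\ge j\}\,\frac1N\sum_{t_{b,j-1}<t\le t_{bj}}\theta_i'E_b[\Sigma_tc].
$$
Consequently,
$$
R_4=\sum_j\sum_{i\ge j}\partial_i\Psi_j(f)\,\frac1N\sum_{t_{b,j-1}<t\le t_{bj}}\theta_i'E_b\big[\Sigma_tc-N^{-1/2}\xi_{t_b}\big].
$$
For the last remainder, write $R_5=-\mathcal K(Y;Y-f)-\{\mathcal K(Y;f)-\mathcal K(f;f)\}$. By (A.3),
$$
\chi_b|R_5|\le CMhH^2\,\vartheta(\vartheta\bar w+\bar u).
$$
Taylor's theorem, the Cauchy–Schwarz inequality and (A.3)–(A.5) now give
$$
\begin{aligned}
E\chi_b|R_1|&\le CM\sqrt J\,H\,\iota N^{-1/2}&&\le CMh\,H^3\iota\sqrt N/q,\\
E\chi_b|R_2|&\le CMH^2\sqrt{Mh/q}\,\sqrt h&&\le CMh\,H^3q^{-1/2},\\
E\chi_b|R_3|&\le CM\,\lambda^2\sqrt J\,H\cdot M\cdot Mh\sqrt h&&\le CMh\,H^3B^{-1/2},\\
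E\chi_b|R_4|&\le CMH\sqrt M\,h\,He_N&&\le CMh\,H^3e_N,\\
E\chi_b|R_5|&\le CMhH^2\big(M\sqrt{Mh}+MN^{-1/2}\big)&&\le CMh\,H^3B^{-1/2}.
\end{aligned}
$$
The absolute values of all five remainders, summed over blocks, are therefore $O_p(\epsilon_N)$. Similarly,
$$
\|\chi_bQ_b\|_2\le CH^2\sqrt M\sqrt{Mh}\,M\sqrt h\le CH^3/B,\qquad \|\chi_b\mathcal K(f;f^1)\|_2\le CH^2/B .
$$
The variables $\chi_b(Q_b-E_bQ_b)$ are martingale differences, so their sum is $O_p(H^3B^{-1/2})$. With $A=\sum_bA_b$, equations (A.2) and (A.6) yield
$$
S=A-\tfrac14\lambda\sqrt J\,D+o_p(1),\qquad\sum_b(S_b-A_b)^2=o_p(1). \tag{A.7}
$$

*Step 4: the leading martingale.* We have $E_bA_b=0$. The last bound in (A.3) and (A.1) give $E_bA_b^4\le C|c_b|^4(Mh)^2$, and hence $E_bA_b^2\le C|c_b|^2Mh$. By (A.4),
$$
\sum_bE\chi_bA_b^2\le C,\qquad\sum_bE\chi_bA_b^4\le CH^4/B\to0 .
$$
Thus $A=O_p(1)$, $\sum_bA_b^2=O_p(1)$ and $\sum_b(A_b^2-E_bA_b^2)=o_p(1)$. Define
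$$
W=\tfrac13\sum_b(A_b^2+2E_bA_b^2).
$$
Then $W=O_p(1)$, and (A.7) gives $V=W+o_p(1)$.

Finally, we use the inequality $e^{x-x^2/6}\le1+x+x^2/3$ of Delyon (2009). It holds because $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. For real $z$ it gives
$$
E_b\exp(zA_b-z^2A_b^2/6)\le\exp(z^2E_bA_b^2/3).
$$
Iterating over blocks, $E\exp(zA-z^2W/2)\le1$. Integrating $z$ against the standard normal density proves (6). ∎

### Proof of Theorem 2

Let $\mathcal E(x,w)=(1+w)^{-1/2}\exp[x^2/\{2(1+w)\}]$. Rule (7) is the event $\mathcal E(S,V)\ge1/a$. Under $H_0$ we have $D=0$, so Theorem 1 gives $\mathcal E(S,V)=\mathcal E(A,W)\{1+o_p(1)\}$. The result follows from (6) and Markov's inequality. ∎

### Proof of Theorem 3

With constant $\tau$, (5) becomes
$$
D=\tau\,Mh\sum_b\{1-\phi(f_b)\}N^{-1/2}v_{t_b}.
$$
In the three cases, Lemma 1 bounds $E\chi_b\phi(f_b)$ by $C\lambda^2/J$, $C\lambda/J$ and $C\lambda^2B^{-2\gamma}$, respectively. Hence $B^{-1}\sum_b\phi(f_b)=o_p(1)$. Since $\max_t|v_t|=O_p(\sqrt N)$, Theorem 1 gives
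$$
S=-\tfrac14\tau\lambda\sqrt J\,\{\bar v+o_p(1)\}+O_p(1),\qquad \bar v=Mh\sum_bN^{-1/2}v_{t_b}. \tag{A.8}
$$

It remains to show that $\bar v$ is unlikely to be near zero. Write
$$
\bar v=MhB\,N^{-1/2}v_0+N^{-1/2}\sum_{t=1}^Ng_t\nu_t,\qquad g_t=Mh\,\#\{b:t_b\ge t\}.
$$
The first term is $\mathcal F_0$-measurable. Since $|g_t-(1-t/N)|\le2Mh$, the conditional variances in the second term have a deterministic sum that tends to $1/3$.

Heyde and Brown (1970) prove the following. If martingale differences $g^*_t$ have conditional variances summing to one, then the distribution function of their sum is uniformly within $C(\sum_t E|g_t^*|^4)^{1/5}$ of the standard normal one. We apply this conditionally on $\mathcal F_0$, where the bound is $O(N^{-1/5})$. For every $\epsilon>0$ it gives
$$
\limsup_N P(|\bar v|\le\epsilon)\le C\epsilon. \tag{A.9}
$$
Both claims follow from (A.8), (A.9) and $V=O_p(1)$. ∎

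### Proof of Theorem 4

We construct one model under each hypothesis and bound their total variation distance. The null path follows the spurious coefficient in (1) with a delay of $m$ periods. Random movements on the shorter time scales hide the tracking error.

*Step 1: the two models.* Let $(\eta_t,\nu_t,e_t)$ be independent standard normal vectors in $\mathbb R^{d+2}$. Take $\rho_t=0$, $v_0=0$, and a fixed $x_0$ with $|x_0|=\sqrt N$.

Let $n=\lfloor\log_2m\rfloor+1$. Extend $\{1,\dots,N\}$ to the next multiple of $2^{n-1}$, which is at most $2N$. For $0\le j<n$, let $\mathcal D_j$ be the partition of this set into consecutive intervals of length $2^j$.

For each $j$ and each $I\in\mathcal D_j$, draw $U_I\in\mathbb R^d$. All coordinates are independent of each other and of the shocks, and have density $\psi(z)=\cos^2(\pi z/2)$ on $[-1,1]$. Include these variables in $\mathcal F_0$ and define
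$$
G_t=\sigma\sum_{j=0}^{n-1}\sum_{I\in\mathcal D_j}U_I\mathbf 1\{t\in I\},\qquad
\sigma=\begin{cases}(2\sqrt{dn})^{-1},&s=2,\\ (2n\sqrt d)^{-1},&s=\infty.\end{cases}
$$
In both cases $\|G_t\|_s\le1/2$.

Let $[z]_\epsilon$ denote $z$ truncated to $[-1/\epsilon,1/\epsilon]$, and let $\Lambda(z)=z/\max(|z|^2,\epsilon^2)$. Both maps are Lipschitz and bounded by $1/\epsilon$. Put
$$
\theta^\circ_t=[N^{-1/2}v_t]_\epsilon\,\Lambda(N^{-1/2}x_{t-1})\quad(t\ge1),\qquad\theta_t^\circ=0\quad(t\le0).
$$
Consider three laws for the data:
$$
\begin{aligned}
P_1:&\quad y_t=G_t'x_{t-1}+\tau v_t+e_t,\\
P_*:&\quad y_t=(G_t+\tau\theta^\circ_t)'x_{t-1}+e_t,\\
P_0:&\quad y_t=(G_t+\tau\theta^\circ_{t-m})'x_{t-1}+e_t .
\end{aligned}
$$
Under $P_0$ and $P_1$ the coefficient $\theta_t$ is $\mathcal F_{t-m}$-measurable, and $\|\theta_t\|_s\le1$ because $\tau\le\epsilon^2/2$. Both laws have the form (2) with $u_t=e_t-\theta_t'\eta_t$, so $Eu_t^2\le2$. Hence $P_0\in\mathcal P_s(m,0)$ and $P_1\in\mathcal P_s(m,\tau)$. It follows that
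$$
\mathcal R_{N,s}(m,\tau)\ge1-\mathrm{TV}(P_1,P_*)-\mathrm{TV}(P_*,P_0). \tag{A.10}
$$

*Step 2: the distance from $P_1$ to $P_*$.* Suppose that $\min_t|x_t|\ge\epsilon\sqrt N$ and $\max_t|v_t|\le\sqrt N/\epsilon$. Then $\theta_t^{\circ\prime}x_{t-1}=v_t$ for all $t$, and the two samples coincide. Embed the walks in standard Brownian motions $\mathbb W$ and $\mathbb W_0$. Then
$$
\mathrm{TV}(P_1,P_*)\le\pi_d(\epsilon):=P\Big(\min_{[0,1]}|N^{-1/2}x_0+\mathbb W|<\epsilon\Big)+P\Big(\max_{[0,1]}|\mathbb W_0|>1/\epsilon\Big).
$$
This bound does not depend on $N$, and it tends to $\pi_d$ as $\epsilon\to0$.

*Step 3: the distance from $P_*$ to $P_0$.* Let $g_t=\theta_t^\circ-\theta^\circ_{t-m}$ for $t\le N$, and $g_t=g_N$ for $t>N$. The Lipschitz bounds give $E|\theta_t^\circ-\theta^\circ_{t'}|^2\le C_\epsilon|t-t'|/N$. Hence
$$
E|g_t-g_{t'}|^2\le C_\epsilon|t-t'|/N,\qquad E|g_t|^2\le C_\epsilon m/N .
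$$
For $I\in\mathcal D_{n-1}$, let $g_I$ be the average of $g$ on $I$. For $I\in\mathcal D_j$ with $j<n-1$, let $g_I$ be the average on $I$ minus the average on the parent interval in $\mathcal D_{j+1}$. Then
$$
g_t=\sum_j\sum_{I\in\mathcal D_j}g_I\mathbf 1\{t\in I\}.
$$
Jensen's inequality and $m<2^n$ give $E|g_I|^2\le C_\epsilon2^j/N$ for $I\in\mathcal D_j$. Since $\mathcal D_j$ has at most $2N/2^j$ members,
$$
E\sum_j\sum_{I\in\mathcal D_j}|g_I|^2\le C_\epsilon n. \tag{A.11}
$$

Condition on all the shocks, which fixes $g$. The sample under $P_*$ is obtained from the sample under $P_0$ by replacing each $U_I$ with $U_I+\tau g_I/\sigma$.

The function $\sqrt\psi$ is absolutely continuous on $\mathbb R$, and its squared derivative integrates to $\pi^2/4$. Therefore
$$
\int\big\{\sqrt{\psi(z-c)}-\sqrt{\psi(z)}\big\}^2dz\le\pi^2c^2/4\qquad\text{for every }c.
$$
This squared Hellinger distance is subadditive over products, and its square root bounds total variation. Averaging over the shocks and using (A.11),
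$$
\mathrm{TV}(P_*,P_0)\le\frac{\pi\tau}{2\sigma}\,E\Big(\sum_j\sum_{I\in\mathcal D_j}|g_I|^2\Big)^{1/2}\le C_\epsilon\frac{\tau\sqrt n}{\sigma}.
$$
The right side is at most $C_\epsilon\tau n$ for $s=2$ and $C_\epsilon\tau n^{3/2}$ for $s=\infty$. Since $n\le\log_2(2m)$, the stated bound follows from (A.10).

If $m=N$, then $\theta^\circ_{t-m}=0$ throughout the sample. For $s=\infty$, conditioning on $G$ then shows that $P_0$ and $P_1$ are mixtures of models with bounded deterministic paths. This proves the last claim. ∎

### Proof of Theorem 5

*Part 1.* Since $\tau_N\le1$, the hypothesis forces $m_N\to\infty$. Use (4), so that $J$ is of exact order $\log m_N$.

For $s=2$, use the mean version with $\lambda=\tau_N^{-1/2}$. Then
$$
\lambda/\sqrt J=(\tau_NJ)^{-1/2}\to0,\qquad\tau_N\lambda\sqrt J=(\tau_NJ)^{1/2}\to\infty .
$$
For $s=\infty$, use the soft-maximum version with $\lambda=J^{1/4}\tau_N^{-1/2}$. Then
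$$
\lambda/J=(\tau_NJ^{3/2})^{-1/2}\to0,\qquad\tau_N\lambda\sqrt J=(\tau_NJ^{3/2})^{1/2}\to\infty .
$$
In both cases $1\le\lambda\le J$ for large $N$. Theorems 2 and 3 give the claim about test (7).

Now consider the rule $|S|>(\tau_N\lambda\sqrt J)^{1/2}$. Its size tends to zero because $S=O_p(1)$ under $H_0$. Its power tends to one uniformly over $\tau\in[\tau_N,1]$, by Theorem 3. Hence the minimax risk tends to zero.

*Part 2.* The hypothesis forces $\tau_N\to0$. Apply Theorem 4, let $N\to\infty$, and then let $\epsilon\to0$.

*Part 3.* Sufficiency follows from part 1. If $m_N\not\to\infty$, then $m_N$ is bounded along a subsequence. Choose $\epsilon$ with $\pi_d(\epsilon)<1/2$. For a small enough fixed $\tau>0$, Theorem 4 gives a risk of at least $1/4$ along that subsequence.

For deterministic paths, part 1 is inherited from the larger class, and part 2 follows from the last claim of Theorem 4. ∎

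### Proof of Theorem 6

Condition on an $\mathcal F_0$-event on which the $O_p$ bounds in part 4 of Assumption 5 hold with a fixed constant. This event can be given probability arbitrarily close to one, so it suffices to prove the claims conditionally on it.

*Step 1: representation.* Choose a basis $U=(\alpha_{0\perp},U_1)$ of $\mathcal A^\perp$ such that $U_1'\Omega\alpha_{0\perp}=0$ and $U_1'\Omega U_1$ is the identity. The block $U_1$ is absent when $\dim\mathcal A=r$. Let $\mathcal L=U'\mathcal G$, whose kernel is $\mathcal N$.

With $\mathbf E=(I_p,0,\dots,0)'$, equation (8) reads
$$
\mathbf X_t=\Phi_t\mathbf X_{t-1}+\mathbf E(\mu+\varepsilon_t).
$$
Part 2 of Assumption 5 gives $\mathcal L\Phi_t=\mathcal L$ and $U'\mu=0$. Also $\mathcal L\mathbf E=U'$. Hence $(\xi_t',v_t')'=\mathcal L\mathbf X_t$ has increments $U'\varepsilon_t$ and satisfies Assumption 1 in the vector form of Section 3.2.

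Let $\Theta_0$ be a right inverse of $\mathcal L$ and put $\Theta_t=\Phi_t\Theta_{t-1}$. Then $\mathcal L\Theta_t$ is the identity, and
$$
\Theta_t-\Theta_0=\Phi_t(\Theta_{t-1}-\Theta_0)+(\Phi_t\Theta_0-\Theta_0).
$$
The last term is bounded and its columns lie in $\mathcal N$. By part 3 of Assumption 5, $\Theta_t$ is bounded.

The remainder $\mathbf n_t=\mathbf X_t-\Theta_t\mathcal L\mathbf X_t$ lies in $\mathcal N$ and satisfies
$$
\mathbf n_t=\Phi_t\mathbf n_{t-1}+\{\mathbf E(\mu+\varepsilon_t)-\Theta_tU'\varepsilon_t\}.
$$
The term in braces also lies in $\mathcal N$. Therefore $\|\mathbf n_t\|_4\le C(1+\sqrt N\varrho^t)$ and $\|\mathbf X_t\|_4\le C\sqrt N$. It follows that $\|x_t-\xi_t\|_4\le C$ for all $t$, and that
$$
\widehat{\mathcal G}\mathbf X_t=\mathcal G\Theta_t\begin{pmatrix}\xi_t\\ v_t\end{pmatrix}+\mathbf u_t,\qquad\|\mathbf u_t\|_2\le C\quad\text{for }t>t_1 .
$$
The statistic does not use $y_t$ for $t\le t_1$. Theorem 1 therefore applies to each coordinate $l$, with bounded deterministic coefficients $(\theta_t^{(l)},\tau_t^{(l)})$ given by the $l$th row of $\mathcal G\Theta_t$.

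*Step 2: size and power.* If $\dim\mathcal A=r$, there is no $v_t$. Theorem 2 and the union bound then give the level.

Otherwise, let $o=(o_1,\dots,o_p)'$ be the first column of $U_1$. Since $U'\mathcal G\Theta_t$ is the identity,
$$
\sum_lo_l\tau_t^{(l)}=(1,0,\dots,0)'\qquad\text{for every }t .
$$
With $\lambda=1$ and $J\to\infty$, part 1 of Lemma 1 gives $B^{-1}\sum_b\phi(f_b^{(l)})=o_p(1)$. The $\tau_t^{(l)}$ are bounded, so replacing $\operatorname{sech}^2$ by one in (5) changes $D^{(l)}$ by $o_p(1)$. The weights $p_i^{I_3}=4/|I|$ do not depend on $l$. Hence
$$
\sum_lo_lS^{(l)}=-\tfrac14\sqrt J\,\{\bar v_1+o_p(1)\}+O_p(1),
$$
where $\bar v_1$ is the average in (A.8) for the first coordinate of $v_t$. By (A.9), $\max_l|S^{(l)}|\to\infty$ in probability. Each $V^{(l)}$ is $O_p(1)$, so the test rejects with probability tending to one. ∎
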